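# Sharp Thresholds for Adversarially Robust Inference on Trees with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Broadcasting on a tree is a basic model of classification from hierarchically generated features. Hopkins and Li asked whether an adversary who controls a small random set of leaves shifts the threshold for inferring the root. We answer this question for the model with $q\to\infty$ classes on a $d$-ary tree, by computing the threshold to first order both with and without the adversary. The answer depends on $\alpha=\lim \ln q/\ln d$. The adversary multiplies the critical correlation by $\sqrt{1+1/\alpha}$ when $0<\alpha\le 1/3$, and by $1+\sqrt{(1-\alpha)/(2\alpha)}$ when $1/3\le\alpha<1$. For every $\alpha\in[1,\infty]$ outside a countable set, the two thresholds coincide. Robust inference becomes possible below the Kesten–Stigum bound at $q\sim 2\ln d$. Our lower bounds hold for all classifiers, against an adversary who sees no hidden labels. The matching classifiers are explicit recursive rules.

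## 1 Introduction

Many generative models produce observed features from a hidden class through several layers of latent variables. The simplest is the broadcast process on a $d$-ary tree [6]. The root has one of $q$ labels. Each child copies its parent with probability $\theta$ and otherwise draws a uniform label. A classifier sees the leaves and predicts the root. It can beat random guessing at every depth when $d\theta^2>1$, the Kesten–Stigum bound [9]. This bound is tight for two classes [2], but not for many classes [13, 17].

Hopkins and Li [7] introduced a *semirandom adversary* for this problem. Each leaf is exposed independently with a small probability $\rho$, and the adversary rewrites the exposed leaves after seeing all of the leaves. For two classes, they proved that inference remains possible when $d\theta^2>C\log\frac{d}{1-\theta}$. They asked whether it is possible for all $d\theta^2>1$, or whether the adversary shifts the phase transition. With many classes these are different questions, and the second also requires locating the transition without an adversary. We therefore ask, *how much additional signal does robustness require, as a function of the number of classes?*

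In this paper, we determine both thresholds as $q\to\infty$ with $\ln q/\ln d\to\alpha$. Table 1 gives the critical values of $\theta$ up to a factor $1+o(1)$. The number $\mu_1$ solves a scalar equation (Section 2). The function $\mu_c$ is the survival threshold of a one-dimensional recursion (Section 6). It is monotone, and the fourth row holds wherever it is continuous.

| Regime | Without adversary | With adversary |
|---|---|---|
| $0\le\alpha\le 1/3$ | $\sqrt{2\ln q}\,/\sqrt{dq}$ | $\sqrt{2\ln(dq)}\,/\sqrt{dq}$ |
| $1/3\le\alpha<1$ | $\sqrt{2\ln q}\,/\sqrt{dq}$ | $\big(\sqrt{2\ln q}+\sqrt{\ln(d/q)}\big)/\sqrt{dq}$ |
| $\alpha=1$ | $\mu_1/d$ | $\mu_1/d$ |
| $1<\alpha<\infty$ | $\mu_c(\alpha)/d$ | $\mu_c(\alpha)/d$ |
| $\alpha=\infty$ | $1/d$ | $1/d$ |

*Table 1: The thresholds established in Theorems 2–4.*

**What does the phase diagram tell us?** First, the two questions of Hopkins and Li change answers at very different scales. Robust inference covers the whole region $d\theta^2>1$ once $q\ge(2+\epsilon)\ln d$. Yet the adversary continues to shift the true threshold until $q=d^{1-o(1)}$. Second, the obstruction to robustness changes at $q=d^{1/3}$. Below this point, the adversary exploits vertices where a wrong class receives unusually many votes. Above it, the adversary exploits vertices where the true class falls to the usual level of its strongest competitor.

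**Contributions:** i) We show that a sensitivity inequality for one level of the tree yields an attack on every classifier. ii) We prove this inequality throughout the optimal range for $\alpha<1$, and match it with recursive plurality. iii) We locate the ordinary reconstruction threshold when $d$ and $q$ grow together, and attain it robustly in the last three rows of Table 1.

## 2 Preliminaries and Notation

| Symbol | Usage |
|---|---|
| $\pi$ | Uniform distribution on the labels $[q]$ |
| $\sigma_v$, $\sigma$ | Label of the vertex $v$, label of the root |
| $Y_t$ | Vector of labels at depth $t$ |
| $P_a^t$, $\bar P^t$ | Law of $Y_t$ given $\sigma=a$, and its average over $a$ |
| $y^{v\to b}$ | The vector $y$ with coordinate $v$ set to $b$ |
| $m$ | The ratio $d/q$ |

*Table 2: Notation for the broadcast model.*

The root has law $\pi$. Given $\sigma_v=a$, the $d\ge2$ children of $v$ have independent labels with law $\theta\delta_a+(1-\theta)\pi$, where $\theta\in[0,1]$. We call a child *copied* or *fresh* according to the mixture component used. The set $R$ contains each depth-$t$ leaf with probability $\rho$, independently of everything else. The adversary may output any element of
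$$N_R(Y_t)=\{\tilde y:\tilde y_v=\sigma_v\text{ for all leaves }v\notin R\}.$$
The *robust accuracy* of a classifier is the probability that it outputs $\sigma$ on all of $N_R(Y_t)$.

**Definition 1.** Fix $(d,q,\theta)$. *Reconstruction* holds if some sequence of classifiers has accuracy with $\liminf_{t\to\infty}$ greater than $1/q$. *Robust reconstruction* holds if the same is true of the robust accuracy for some $\rho>0$ independent of $t$.

Asymptotic notation refers to a sequence of pairs $(d,q)$ with $q\to\infty$ and $\ln q/\ln d\to\alpha\in[0,\infty]$. The limit in $t$ is always taken first. We call $\theta^*=\theta^*(d,q)$ a *threshold* for a property if, for every $\epsilon>0$ and all large $q$, the property holds for all $\theta\ge(1+\epsilon)\theta^*$ and fails for all $\theta\le(1-\epsilon)\theta^*$.

Let
$$I(x)=(m+x)\ln(1+x/m)-x .$$
By the Chernoff bound, a binomial variable with mean at most $m$ reaches $m+x$ with probability at most $e^{-I(x)}$. Since $I(0)=I'(0)=0$ and $I''(x)=1/(m+x)$, the ratio $I(x)/x$ is increasing and
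$$\frac{x^2}{2(m+x)}\le I(x)\le\min\Big\{\frac{x^2}{2m},\;x\ln(1+x/m)\Big\}.$$
Define $\mu_1>0$ and $V$ by
$$I(\mu_1)=\ln q,\qquad V=\mu_1^2/(m+\mu_1).$$
Then $V\le 2\ln q$. Moreover, $V\ge\ln q$ if $\mu_1\le m$, and $V\ge\mu_1/2$ otherwise. When $\alpha\le1$ we have $1/m\le q^{o(1)}$, so these bounds give
$$\mu_1\to\infty,\qquad V\to\infty,\qquad \mu_1^2\le 2Vm+4V^2,\qquad \mu_1^2/d\le q^{-1+o(1)}.\tag{1}$$
When $\alpha<1$ we have $m/\ln q\to\infty$, so $\mu_1\sim\sqrt{2m\ln q}$.

## 3 Attacks from Sensitivity Bounds

If an adversary can transport the class-conditional distributions to a common distribution, no classifier can separate them. Such transports are dual to classifiers, as shown by Bhagoji et al. [1] and Pydi and Jog [15]. We use an infinitesimal form of this duality, in which the transport is a flow along single-leaf changes and the dual quantity is average sensitivity.

**Section Roadmap:** We define sensitivity and then state a condition on one level of the tree that suffices for an attack at all large depths.

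For a real function $f$ of the depth-$t$ labels, let
$$S_t(f)=\sum_{v\text{ at depth }t}\mathbb E\,\big|f(Y_t)-f(Y_t^{v\to U})\big|,$$
where $U\sim\pi$ is independent of $Y_t$. For a function $f$ of the depth-$(t+1)$ labels, let $Kf(x)=\mathbb E[f(Y_{t+1})\mid Y_t=x]$. In particular, for $g:[q]^d\to\mathbb R$,
$$S_0(Kg)=\frac1{q^2}\sum_{a,b}\big|P_a^1g-P_b^1g\big|,$$
where $Pg$ denotes the expectation of $g$ under $P$.

**Theorem 1.** *Fix $d$, $q$ and $\theta<1$. Suppose that $S_0(Kg)\le\kappa S_1(g)$ for all $g:[q]^d\to\mathbb R$, and that*
$$\kappa':=\kappa\,\frac{1-\theta+\theta q}{1-\theta}<1 .$$
*Then for every $\rho>0$ there is a randomized adversary, seeing only $(Y_t,R)$, against which the best accuracy of any classifier tends to $1/q$ as $t\to\infty$.*

The proof is in Appendix A.

## 4 Fewer classes than children: The robust threshold

In this section $\alpha<1$. Put
$$\theta_0=\sqrt{\frac{\ln d}{dq}},\qquad \tau=\sqrt{2\alpha},\qquad
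\ell^*=\begin{cases}\sqrt{2(1+\alpha)}&\alpha\le1/3,\\ \tau+\sqrt{1-\alpha}&\alpha\ge1/3.\end{cases}$$

**Theorem 2.** *If $\alpha<1$, then $\ell^*\theta_0$ is a threshold for robust reconstruction. Above it, the robust accuracy can be $1-o(1)$ at every depth, with $\rho=(2dq)^{-2}$.*

The attack and the classifier lead to two optimization problems with the same value:
$$\Psi(\ell):=\max_{0\le u\le\ell}\Big[u(\ell-u)+\frac{(\tau-u)_+^2}2\Big]=\min_{x\ge\tau}\frac{x^2+(\ell-x)_+^2}2 .\tag{2}$$
The first objective is concave and the second is convex. For $\ell\le2\tau$, the optima are at $u=(\ell-\tau)_+$ and $x=\tau$, with value $\alpha+(\ell-\tau)_+^2/2$. For $\ell\ge2\tau$, they are at $u=x=\ell/2$, with value $\ell^2/4$. Thus $\Psi(\ell)-(1+\alpha)/2$ has the same sign as $\ell-\ell^*$.

Our classifier is *recursive plurality*. Each internal vertex outputs the most frequent output of its children, breaking ties by its own independent, uniformly random ordering of $[q]$. Let $X_v$ be the output at $v$ on uncorrupted leaves. Given $d-1$ votes and an ordering, call a label *critical* if adding one vote for it changes the winner.

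We need three lemmas, which are proved in Appendix B.

**Lemma 1.** *Fix $\ell<\ell^*$. Uniformly over $\theta\le\ell\theta_0$ and $g:[q]^d\to\mathbb R$, we have $S_0(Kg)\le o(1)\,S_1(g)$.*

**Lemma 2.** *Fix $\epsilon>0$ and let $d\theta\ge(1+\epsilon)\mu_1$. At height $h$, the law of $X_v$ given $\sigma_v=a$ is $a_h\delta_a+(1-a_h)\pi$, where $a_h=1-o(1)$ uniformly in $h$ and $\theta$.*

**Lemma 3.** *Fix $\ell>\ell^*$. Draw $d-1$ independent votes from $\theta'\delta_1+(1-\theta')\pi$, and let $\Gamma$ be the expected number of critical labels. Then $(d\theta'+m)\Gamma\to0$ uniformly over $\theta'\ge\ell\theta_0$.*

*Proof of Theorem 2.* Below the threshold we have $\theta q\to0$, so Lemma 1 and Theorem 1 rule out robust reconstruction.

Now let $\theta\ge(1+\epsilon)\ell^*\theta_0$. Lemma 2 applies, because $\mu_1/d=(\tau+o(1))\theta_0$ and $\ell^*>\tau$. Let $A_v\ni X_v$ be the set of outputs at $v$ that the adversary can produce. For $v$ at height $h$, put $e_h=\mathbb E(|A_v|-1)$. By symmetry, conditioning on $\sigma_v$ does not change this expectation.

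Take $v$ at height $h+1$ and condition on $\sigma_v=1$. The subtrees of its children are then independent. The event that at least two children have $|A_u|>1$ contributes at most $qd^2e_h^2$ to $e_{h+1}$.

Suppose that only the child $u$ has $|A_u|>1$. Each $b\in A_u\setminus\{X_u\}$ produces at most one new output at $v$. It does so only if $b$ or $X_u$ is critical for the uncorrupted votes of the other children. Those votes are distributed as in Lemma 3 with $\theta'=a_h\theta$. Let $\gamma_c$ be the probability that $c$ is critical, so that $\sum_c\gamma_c=\Gamma$. The contribution of $u$ is at most
$$\mathbb E\sum_{b\in A_u\setminus\{X_u\}}(\gamma_{X_u}+\gamma_b).$$
Given that $u$ is copied, this is at most $2\Gamma e_h$. Given that $u$ is fresh, the law of $(X_u,A_u)$ is invariant under permutations of the labels, so it equals $2\Gamma e_h/q$. Summing over children and applying Lemma 3,
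$$e_{h+1}\le2(d\theta+m)\Gamma e_h+qd^2e_h^2\le e_h/4+qd^2e_h^2 .$$
Since $e_0=\rho(q-1)\le1/(4qd^2)$, induction gives $e_h\le2^{-h}e_0$. The robust accuracy is at least $\Pr[X_{\rm root}=\sigma]-e_t=1-o(1)$. Some fixed choice of the orderings does at least as well. ∎

### 4.1 Special cases

**Logarithmically many classes:** When $\alpha=0$, the robust threshold satisfies $d\theta^2\sim2\ln d/q$. It therefore crosses the Kesten–Stigum bound at $q\sim2\ln d$.

**Boundedly many classes:** When $\alpha=0$, the proof of Lemma 1 uses only $d\to\infty$. For $q=2$ and large $d$, it rules out robust reconstruction when $d\theta^2\le(1-\epsilon)\ln d$. The logarithm in [7] is thus necessary.

## 5 Up to as many classes as children: The ordinary threshold

Without an adversary, the transition occurs when the true label starts to outvote all of its competitors at a single vertex. At $\alpha=1$, this amount of signal also suffices for robustness.

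**Theorem 3.** *If $\alpha\le1$, then $\mu_1/d$ is a threshold for reconstruction. If $\alpha=1$, it is also a threshold for robust reconstruction.*

For the impossibility statement, let $L_h=P_1^h(Y_h)/\bar P^h(Y_h)\in[0,q]$. Write $\Pr_1$ and $\mathbb E_1$ for probability and expectation given $\sigma=1$, and put
$$\chi_h=\mathbb E(L_h-1)^2=\mathbb E_1L_h-1 .$$
If $\chi_h\to0$, then every $P_a^h$ approaches $\bar P^h$ in total variation, and reconstruction fails. The next lemma reduces this to an estimate at one finite height.

**Lemma 4.** *Let $\theta\le1/2$ and $B=\exp\big(d\theta-m\ln(1+\theta q)+d\theta^2\big)$.*

*(a) If $2Bd\theta^2<1$, and $d\theta^2\chi_h\le1$ for some $h$, then reconstruction fails.*

*(b) Let $1\le\alpha<\infty$, fix $\delta\in(0,1)$, and put $C=2+2\alpha/\delta$. Suppose that $d\theta\le\bar\mu$, where $1\le\bar\mu=o(\ln d)$. For large $q$, reconstruction fails if for some $h$*
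$$\Pr\nolimits_1[L_h>d^{1-\delta}]\le(6\bar\mu)^{-C}.$$

Lemma 4 and Theorem 3 are proved in Appendix C.

## 6 More classes than children: Robustness at no cost

When $\alpha>1$, a vertex near the threshold has only $O(1)$ copied children on average. Measure evidence by the logarithm, to base $d$, of the likelihood ratio. Certainty is then worth $\alpha$ units, and crossing an edge loses one unit. This leads to the following recursion.

**Definition 2.** For $A>1$ and $\mu>0$, let $H_0=A$ and
$$H_{h+1}\overset{\rm law}{=}\min\Big\{A,\ \sum_{i=1}^{N}\big(H_h^{(i)}-1\big)_+\Big\},\tag{3}$$
where $N\sim\mathrm{Poisson}(\mu)$ and the $H_h^{(i)}$ are independent copies of $H_h$. The update is monotone and weakly continuous, so these laws decrease to a fixed point $\nu_{A,\mu}$. Define $\mu_c(A)=\inf\{\mu:\nu_{A,\mu}\ne\delta_0\}$.

The fixed point increases with $A$ and $\mu$. Hence $\mu_c$ is nonincreasing and has at most countably many discontinuities. For $\mu\le1$ the underlying branching process dies out, so $\nu_{A,\mu}=\delta_0$. If $\Pr[\mathrm{Poisson}(\mu/2)\ge A/(A-1)]\ge1/2$, then $\Pr[H_h=A]\ge1/2$ for all $h$. Thus $1\le\mu_c(A)<\infty$.

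**Theorem 4.** *Fix $\epsilon>0$.*

*(a) Let $1<\alpha<\infty$. For large $q$, reconstruction fails when $d\theta\le(1-\epsilon)\mu_c(\alpha)$, and robust reconstruction holds when $d\theta\ge(1+\epsilon)\lim_{A\uparrow\alpha}\mu_c(A)$.*

*(b) Let $\alpha=\infty$, which includes the case of fixed $d$. Then $1/d$ is a threshold for both properties.*

*In both parts one can take $\rho=1/q$.*

The proof is in Appendix D.

## 7 Related work and Concluding Remarks

**Adversarial corruption on trees:** Hopkins and Li [7] is the closest work. Besides their binary upper bound, they compose couplings level by level to construct attacks. Those attacks need either freely chosen locations or $\rho=\Omega(\theta)$, whereas Theorem 1 applies to every $\rho>0$. Moitra et al. [12] analyze recursive majority in a different semirandom model, derived from community detection.

**Random corruption on trees:** Janson and Mossel [8] show that the Kesten–Stigum bound governs reconstruction under arbitrarily strong independent noise at the leaves. Mossel et al. [14] study optimal accuracy under such noise, and Lee [10] studies noisy leaves with a growing alphabet. These papers also use the term "robust reconstruction". In our setting, the changes are coordinated and their rate is small.

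**Reconstruction with many classes:** For fixed $d$, Mossel [13] proved that the ordinary threshold tends to $1/d$. The subtree argument in Theorem 4(b) is adapted from that work. Our use of a coarse estimate followed by a contraction follows the scheme of Sly for colorings [16] and the Potts model [17]. The value $d\theta^2\sim2\ln q/q$ agrees with the large-$q$ spinodal computed for dense models by Lesieur et al. [11]. We are not aware of an earlier determination of the ordinary threshold across the regimes of Table 1.

### 7.1 Concluding remarks

A semirandom adversary shifts the reconstruction threshold at first order when there are polynomially fewer classes than children. In the remaining regimes it does not, except possibly at the jumps of $\mu_c$, where Theorem 4 places both transitions in the same interval. We have not optimized $\rho$. Finding the largest tolerable corruption rate, and the behavior at the jumps, are natural next steps.

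## A Proof of Theorem 1

**Step 1: Iterating the inequality.** We claim that $S_t(Kf)\le\kappa'S_{t+1}(f)$ for all $t$ and $f$.

Fix $v$ at depth $t$. Condition on the other labels at depth $t$ and on the labels of their children. The conditional law $p$ of $\sigma_v$ is a mixture of the laws $\theta\delta_a+(1-\theta)\pi$, so
$$(1-\theta)/q\le p(a)\le(1-\theta+\theta q)/q .$$
Let $g$ be $f$ viewed as a function of the children of $v$. By Jensen's inequality and the upper bound on $p$, the term of $v$ in $S_t(Kf)$ is at most
$$(1-\theta+\theta q)\,\mathbb E S_0(Kg)\le\kappa(1-\theta+\theta q)\,\mathbb ES_1(g).$$
By the lower bound on $p$, the terms of the children of $v$ in $S_{t+1}(f)$ sum to at least $(1-\theta)\mathbb ES_1(g)$. Summing over $v$ proves the claim.

**Step 2: Constructing a transport.** Fix a depth $k$ and a labeling $x$ of that depth. For $t>k$, let $P$ be the law of $Y_t$ given $Y_k=x$, and write $\bar P=\bar P^t$. The seminorm $S_k$ acts on a finite-dimensional space and vanishes only on constants. Step 1 therefore gives a constant $C_k$, independent of $t$ and $x$, such that
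$$|\bar Pf-Pf|\le C_kS_k(K^{t-k}f)\le r\,S_t(f),\qquad r=C_k(\kappa')^{t-k}.$$

All transition probabilities are positive. Hence there is $c\in(0,1]$, independent of $t$ and $x$, such that $P\ge c\bar P$, and such that $\bar P(y)\ge c\bar P(y')$ whenever $y,y'$ differ at one leaf. For the first inequality, compare the two laws at depth $k+1$. For the second, use the bounds on $p$ in Step 1.

The quantity $S_t(f)$ is a weighted $\ell_1$ norm of the differences $f(y')-f(y)$ over ordered pairs that differ at one leaf. The weights are $\bar P(y)/q$. By the Hahn–Banach theorem, there are coefficients $J$ with $|J(y,y')|\le r\bar P(y)/q$ and
$$\bar Pf-Pf=\sum_{y,y'}J(y,y')\big(f(y')-f(y)\big)\qquad\text{for all }f.\tag{4}$$
After reversing the pairs with negative coefficients, (4) holds with $0\le J(y,y')\le2r\bar P(y)/(cq)$.

We turn this flow into a process by a discrete version of the construction in [4]. For $s\in[0,1]$, put $P_s=(1-s)P+s\bar P\ge c\bar P$. Run the Markov chain that jumps from $y$ to $y'$ at time $s$ with rate $J(y,y')/P_s(y)$. By (4), $P_s$ solves its forward equation. Started from $P$, the chain therefore ends with law $\bar P$.

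The total jump rate at each leaf is at most $2r/c^2$, which is below $\rho$ for large $t$. We may assume $\rho<1$. The chain can then be generated by thinning independent Poisson clocks of rate $-\ln(1-\rho)$, one per leaf. The set of leaves whose clocks ring in $[0,1]$ has the law of $R$ and is independent of the initial state. An adversary who samples the clocks conditionally on this set being $R$ thus transforms $P$ into $\bar P$.

**Step 3: Removing knowledge of hidden labels.** Let $M_t(Y_t)$ be the posterior distribution of $\sigma$ given $Y_t$. By the Markov property, this is a reverse martingale, so it converges in $L^1$. Given $\delta>0$, choose $k$ with
$$\mathbb E\|M_t(Y_t)-M_k(Y_k)\|_1\le\delta\qquad\text{for all }t\ge k.$$
The adversary samples $X'$ from the law of $Y_k$ given $Y_t$, and applies Step 2 with $x=X'$. The pair $(X',Y_t)$ has the law of $(Y_k,Y_t)$. The output $\tilde Y$ therefore has law $\bar P$ given $X'$, so it is independent of $X'$. It follows that $\mathbb E[M_k(X')\mid\tilde Y]=\pi$.

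The posterior of $\sigma$ given $\tilde Y$ is $\mathbb E[M_t(Y_t)\mid\tilde Y]$, so its expected $\ell_1$ distance from $\pi$ is at most $\delta$. Every classifier thus has accuracy at most $1/q+\delta$ for large $t$. Let $\delta$ tend to zero sufficiently slowly with $t$. ∎

## B Proofs of the Lemmas for Theorem 2

Throughout this appendix $\alpha<1$, so $m=d^{1-\alpha+o(1)}$. Put $n=d-1$ and $\Delta=d\theta_0=\sqrt{m\ln d}$. Note that
$$\theta_0q\Delta=m\theta_0^2q^2=\ln d.$$

### B.1 Typical vote counts

For $y\in[q]^n$, let $N_c$ count the label $c$, and put $z_c=(N_c-m)/\Delta$. Let $N^*$ and $z^*$ be the maxima over $c$. Fix a small $\epsilon>0$, with $\epsilon<\tau$ if $\tau>0$. Call $y$ *typical* if the following hold:

- (T1) $|z_c|\le\ln d$ for every $c$.
- (T2) $z^*\ge\tau-\epsilon$.
- (T3) For each $z\in\epsilon\mathbb Z\cap[0,\tau]$, at most $d^{\alpha-z^2/2+\epsilon}$ labels have $z_c\ge z$.

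**Claim.** *Let $p=(1-\theta)\pi+\theta\nu$, where $\nu$ is any distribution and $\theta=O(\theta_0)$. Under $p^{\otimes n}$, the probability of an atypical vector is $d^{-\omega(1)}$, uniformly in $p$.*

*Proof.* First take $p=\pi$. By Chernoff bounds, (T1) fails with probability $e^{-\Omega(\ln^3d)}$. If $\alpha=0$, then (T2) and (T3) hold for every $y$ once $d$ is large.

If $\alpha>0$, Stirling's formula gives $\Pr[z_c\ge z]=d^{-z^2/2+o(1)}$ for each fixed $z\ge0$. Multinomial counts are negatively associated [5], so joint upper tails and joint lower tails are at most the products of their marginals. Hence (T2) fails with probability at most
$$\exp\big(-q\Pr[z_1\ge\tau-\epsilon]\big)=\exp(-d^{\Omega(1)}).$$
Likewise, $k$ labels reach $z$ with probability at most $(eq\Pr[z_1\ge z]/k)^k$. For $k\ge d^{\alpha-z^2/2+\epsilon}\ge d^\epsilon$, this is at most $2^{-d^\epsilon}$.

For general $p$, the density of $p^{\otimes n}$ with respect to $\pi^{\otimes n}$ has second moment at most $(1+\theta^2q)^n=d^{O(1)}$. The claim follows by Cauchy–Schwarz. ∎

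### B.2 Proof of Lemma 1

We have $S_1(g)=\int S_1(\mathbf 1[g>z])\,dz$, and $S_0(Kg)$ is at most the corresponding integral. It therefore suffices to treat $g$ with values in $\{0,1\}$.

**Step 1: Interpolating between two classes.** For $a\ne b$ and $s\in[0,\theta]$, let
$$p_{a,b,s}=(1-\theta)\pi+(\theta-s)\delta_a+s\delta_b .$$
For $y\in[q]^n$, write $g_i(y,a)$ for the value of $g$ when $a$ is inserted at position $i$. Put $D_i(y,a)=\mathbb E_U|g_i(y,a)-g_i(y,U)|$. Differentiating the product measure gives
$$P_b^1g-P_a^1g=\int_0^\theta\sum_{i=1}^d\sum_yp_{a,b,s}^{\otimes n}(y)\big(g_i(y,b)-g_i(y,a)\big)\,ds .$$
Bound the absolute value of the last difference by $D_i(y,a)+D_i(y,b)$ for typical $y$, and by $1$ otherwise. Average over $a,b$ and use the symmetry $(a,b,s)\mapsto(b,a,\theta-s)$. This gives
$$S_0(Kg)\le2\int_0^\theta\sum_i\sum_{y\text{ typical}}\frac1q\sum_aD_i(y,a)\Big[\frac1q\sum_{b\ne a}p_{a,b,s}^{\otimes n}(y)\Big]ds+\eta,\tag{5}$$
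where $0<\eta=d^{-\omega(1)}$ does not depend on $g$ or $\theta$.

Let $w(y)$ be the probability of $y$ under the marginal of $\bar P^1$ on $n$ coordinates. Given these coordinates, the remaining one takes each value with probability at least $(1-\theta)/q$. Hence
$$S_1(g)\ge(1-\theta)\sum_i\sum_yw(y)\,\frac1q\sum_aD_i(y,a).\tag{6}$$

**Step 2: Comparing the weights.** Put $q'=q/(1-\theta)$. Keeping only a most frequent label in the mixture $w$ gives $w(y)\ge q^{-1}(q')^{-n}(1+\theta q')^{N^*}$. Since $N_a\le N^*$, the bracket in (5) divided by $w(y)$ is at most
$$\left[\frac{(1+(\theta-s)q')(1+sq')}{1+\theta q'}\right]^{N^*}\sum_b(1+sq')^{-(N^*-N_b)}.\tag{7}$$

Write $s=u\theta_0$ with $0\le u\le\ell$. By (T1), $N^*=(1+o(1))m$. The first factor in (7) is therefore at most
$$\exp\big(N^*s(\theta-s)q'^2\big)\le d^{u(\ell-u)+o(1)}.$$

The sum in (7) equals $\sum_bd^{-u'(z^*-z_b)}$, where $u'=(1+o(1))u$. Assign each label $b$ to the largest grid point $z\le z_b$ of (T3), or to $z=0$ if $z_b<0$. By (T2), a label assigned to $z$ satisfies $z^*-z_b\ge\tau-z-2\epsilon$. At the top grid point this holds because the right side is negative. By (T3), or by $q=d^{\alpha+o(1)}$ when $z=0$, at most $d^{\alpha-z^2/2+\epsilon}$ labels are assigned to $z$. The sum is thus at most
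$$\max_{0\le z\le\tau}d^{\alpha-z^2/2-u(\tau-z)+O(\epsilon)}=d^{(\tau-u)_+^2/2+O(\epsilon)}.$$

By (2), the expression (7) is at most $d^{\Psi(\ell)+O(\epsilon)}$. We have $\theta\le d^{-(1+\alpha)/2+o(1)}$ and $\Psi(\ell)<(1+\alpha)/2$. For small enough $\epsilon$, (5) and (6) now give
$$S_0(Kg)\le o(1)\,S_1(g)+\eta .\tag{8}$$

**Step 3: Removing the additive error.** If $S_1(g)\ge\sqrt\eta$, then (8) proves the lemma. Suppose that $S_1(g)<\sqrt\eta$.

Let $S^a(g)$ be the sensitivity computed under $P_a^1$, so that $S_1(g)=q^{-1}\sum_aS^a(g)$. Put $\beta_a=P_a^1g$. The measure $P_a^1$ is a product whose one-coordinate probabilities lie in $[1/(2q),2/q]$. Let $G_i$ be the conditional mean of $g$ under this measure, given all coordinates except $i$. Tensorization of entropy [3, Chapter 4], applied to the indicator $g$, states that
$$\beta_a\ln(1/\beta_a)\le\sum_i\mathbb E[G_i\ln(1/G_i)].$$
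A nonzero $G_i$ is at least $1/(2q)$, so $G_i\ln(1/G_i)\le2\ln(2q)\,G_i(1-G_i)$. Also, $2\,\mathbb E[G_i(1-G_i)]$ is the probability that resampling coordinate $i$ changes $g$. This is at most twice the $i$-th term of $S^a(g)$. Therefore
$$\beta_a\ln(1/\beta_a)\le2\ln(2q)\,S^a(g),\tag{9}$$
and the same holds with $1-\beta_a$ in place of $\beta_a$.

Since $S^a(g)\le q\sqrt\eta$, each $\beta_a$ is within $\eta'=3q\ln(2q)\sqrt\eta=d^{-\omega(1)}$ of $0$ or of $1$. They are all near the same endpoint, since otherwise $S_0(Kg)\ge q^{-2}$, contradicting (8). Replacing $g$ by $1-g$ if necessary, assume that every $\beta_a\le\eta'$. Then (9) gives
$$S_0(Kg)\le\frac2q\sum_a\beta_a\le\frac{4\ln(2q)}{\ln(1/\eta')}\,S_1(g)=o(1)\,S_1(g).\qquad∎$$

### B.3 Proof of Lemma 2

The form of the conditional law follows from symmetry, and $a_0=1$. Given $\sigma_v=1$ at height $h+1$, the votes are independent with law $a_h\theta\,\delta_1+(1-a_h\theta)\pi$.

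Suppose that $da_h\theta\ge(1+\epsilon/2)\mu_1$, and let $x=m+(1+\epsilon/4)\mu_1$. Some wrong label reaches $x$ votes with probability at most $qe^{-I(x-m)}\le q^{-\epsilon/4}$. The true count has mean at least $m+(1-1/q)(1+\epsilon/2)\mu_1$, so it falls below $x$ with probability $e^{-\Omega(V)}$. Hence
$$1-a_{h+1}\le2\big(q^{-\epsilon/4}+e^{-\Omega(V)}\big)=o(1),$$
with a bound independent of $h$ and $\theta$. This restores the assumption at height $h+1$. ∎

### B.4 Proof of Lemma 3

A critical label differs from the current winner and has at least $N^*-1$ votes.

**Large signal.** Suppose that $\theta'\ge4\theta_0$. We have $\Gamma\le2\sum_{c\ne1}\Pr[N_c\ge N_1-1]$, and this bound decreases with $\theta'$. At $\theta'=4\theta_0$, let $p_1,p_c$ be the probabilities of the two labels. The Chernoff bound gives
$$\Pr[N_c\ge N_1-1]\le\sqrt{p_1/p_c}\;e^{-n(\sqrt{p_1}-\sqrt{p_c})^2}=d^{-4+o(1)}.$$
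Thus $d\,\Gamma\to0$.

**Moderate signal.** Let $\theta'=\ell'\theta_0$ with $\ell\le\ell'\le4$. Atypical vectors contribute $d^{-\omega(1)}$ to $\Gamma$.

The counts have the law of independent Poisson variables conditioned to sum to $n$, an event of probability $\Theta(n^{-1/2})$. For large $q$, the sum of any $q-3$ of these variables has mean at least $n/2$, so its point probabilities are $O(n^{-1/2})$. The joint probabilities of any three counts are therefore at most a constant times those of independent Poisson variables with the same means.

These means are $m+(\ell'+o(1))\Delta$ for label $1$ and $m+o(\Delta)$ for the others. By Stirling's formula, a Poisson variable of mean $m+\bar z\Delta$, with $\bar z$ bounded, equals $m+x\Delta$ with probability at most
$$m^{-1/2}d^{-(1-o(1))(x-\bar z)^2/2},$$
uniformly for $|x|\le\ln d$.

We count pairs consisting of the winner and a critical label. We sum over the at most $m^{1/2}d^{o(1)}$ possible values $N^*=m+x\Delta$, where $\tau-\epsilon\le x\le\ln d$.

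- There are at most $2q$ pairs containing label $1$. By the minimum in (2), each has total probability at most $m^{-1/2}d^{-\Psi(\ell')+O(\epsilon)}$.
- There are at most $q^2$ other pairs. For these we also have $z_1\le x$. By the Poisson Chernoff bound, the exponent for the three counts is then $x^2/2+\big(x^2+(\ell'-x)_+^2\big)/2$, up to lower-order terms. This is at least $\alpha+\Psi(\ell')-O(\epsilon)$. Each such pair therefore has total probability at most $m^{-1/2}d^{-\alpha-\Psi(\ell')+O(\epsilon)}$.

Hence $\Gamma\le m^{-1/2}d^{\alpha-\Psi(\ell)+O(\epsilon)}$. Since $d\theta'=o(m)$,
$$(d\theta'+m)\Gamma\le d^{(1+\alpha)/2-\Psi(\ell)+O(\epsilon)},$$
which tends to zero for small enough $\epsilon$. ∎

## C Proof of Theorem 3

### C.1 Proof of Lemma 4

Consider a tree of height $h+1$. For a child $u$ of the root, let $L_u(c)$ be the likelihood ratio $P_c^h/\bar P^h$ of its leaves. Define
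$$W_u(c)=1-\theta+\theta L_u(c),\qquad\Pi(c)=\prod_uW_u(c),\qquad Z=\frac1q\sum_c\Pi(c).$$
With respect to $Q=(\bar P^h)^{\otimes d}$, the densities of $P_c^{h+1}$ and $\bar P^{h+1}$ are $\Pi(c)$ and $Z$. Thus $L_{h+1}=\Pi(1)/Z$.

The vector $L_u$ is nonnegative with average $1$. The concave function $q^{-1}\sum_c\ln W_u(c)$ is minimized at a vertex of this simplex, so it is at least $\ln(1-\theta)+q^{-1}\ln(1+\theta q)$. The arithmetic–geometric mean inequality and $\ln(1-\theta)\ge-\theta-\theta^2$ now give $Z\ge1/B$.

**(a)** Since $Z$ is the average of the $\Pi(c)$,
$$\chi_{h+1}=\mathbb E_Q\frac1q\sum_c\frac{(\Pi(c)-Z)^2}Z\le B\,\mathbb E_Q\frac1q\sum_c(\Pi(c)-1)^2=B\big((1+\theta^2\chi_h)^d-1\big).$$
If $d\theta^2\chi_h\le1$, this is at most $2Bd\theta^2\chi_h$. Hence $\chi_h$ decays geometrically from that height on.

**(b)** Here $B\le e^{2\bar\mu}=d^{o(1)}$, so $\theta B\le d^{-1/2}$ and $2Bd\theta^2<1$ for large $q$. For $0<s\le1$, put $T_h(s)=\bar\mu\,\mathbb E_1(\theta L_h)^s$.

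Given $\sigma=1$, the child subtrees are independent. A fresh child has $\mathbb EW_u(1)^s\le1$ by Jensen's inequality. A copied child has $\mathbb EW_u(1)^s\le1+\mathbb E_1(\theta L_h)^s$. Since $L_{h+1}\le B\,\Pi(1)$,
$$T_{h+1}(s)\le\bar\mu\,(\theta B)^se^{T_h(s)}.\tag{10}$$

Let $s_0=2\ln(6\bar\mu)/(\delta\ln d)=o(1)$. For large $q$ we have $\theta d^{1-\delta}\le d^{-\delta/2}$ and $q^{s_0}\le(6\bar\mu)^{C-1}$. At the height in the hypothesis,
$$T_h(s_0)\le\bar\mu\big(d^{-\delta s_0/2}+q^{s_0}(6\bar\mu)^{-C}\big)\le1/3 .$$
Whenever $s_0\le s\le 1$ and $T_h(s)\le1$, inequality (10) gives $T_{h+1}(s)\le e\bar\mu d^{-s_0/2}\le1/2$. Because $\theta L_{h+1}\le q$, it follows that $T_{h+1}(s')\le1$ for $s'=\min\{1,s+1/\log_2q\}$. After finitely many levels we reach $s=1$. At that height $d\theta^2\chi_h\le T_h(1)\le1$, so part (a) applies. ∎

### C.2 Impossibility below $\mu_1/d$

Let $\alpha\le1$ and $d\theta\le(1-\epsilon)\mu_1$, with $0<\epsilon<1$. At height one, let $N$ count the children with label $1$, and put $x=m+(1-\epsilon/2)\mu_1$. The Chernoff bound gives $\Pr_1[N>x]\le e^{-\epsilon^2V/8}$.

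Here $\Pi(1)$ is the likelihood ratio of two binomial laws, with success probabilities $\theta+(1-\theta)/q$ and $1/q$. It increases with $N$. Maximizing over the first success probability shows that, when $N\le x$,
$$\ln\Pi(1)\le x\ln\frac xm+(d-x)\ln\frac{d-x}{d-m}\le I(x-m)+\frac{(x-m)^2}{d-m}\le\Big(1-\frac\epsilon2\Big)\ln q+o(1).$$
By symmetry, $Z$ has the same law under $P_1^1$ and $\bar P^1$. Hence $\Pr_1[Z<z]=\mathbb E_Q[Z\,\mathbf 1[Z<z]]\le z$. Taking $z=2q^{-\epsilon/4}$ and using $V\le2\ln q$,
$$\Pr\nolimits_1[L_1>q^{1-\epsilon/4}]\le2q^{-\epsilon/4}+e^{-\epsilon^2V/8}\le3e^{-\epsilon^2V/8}.\tag{11}$$

**Case $q\le d$.** By (1), (11) and $m\ge1$,
$$d\theta^2\chi_1\le\frac{\mu_1^2}m\cdot4e^{-\epsilon^2V/8}\le(8V+16V^2)e^{-\epsilon^2V/8}\to0 .$$
Comparing derivatives shows that $y-m\ln(1+y/m)\le I(y)$ for $y\ge0$. Thus $B\le q^{1-\epsilon+o(1)}$, and (1) gives $Bd\theta^2\to0$. Lemma 4(a) applies.

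**Case $q>d$.** Now $\alpha=1$ and $m<1$. We have $V\ge\mu_1/2$. Also $\mu_1(\ln\mu_1-1)\le\ln q$, so $\mu_1=o(\ln d)$. The right side of (11) is eventually smaller than any fixed negative power of $6\mu_1$. Lemma 4(b) applies with $h=1$, $\bar\mu=\mu_1$ and $\delta=\epsilon/8$.

### C.3 Reconstruction above $\mu_1/d$

For $\alpha<1$, this is Lemma 2. Let $\alpha=1$ and $d\theta\ge(1+\epsilon)\mu_1$. Fix $0<\delta\le1/100$ with $(1-10\delta)(1+\epsilon)\ge1$, and put
$$\mu=\frac{\mu_1}{1-10\delta}\le d\theta,\qquad x=m+(1-3\delta)\mu,\qquad\eta=\frac{\delta\mu}{m+\mu},\qquad\rho=\frac\eta q .$$
Note that $q^{-o(1)}\le\eta\le\delta$.

Mark each leaf with its reported label. Mark an internal vertex with $b$ if at least $x$ of its children are marked with $b$. We prove two statements by induction on the height, for every label $b$:

- Given any value of $\sigma_v$ other than $b$, the adversary can make $v$ marked with $b$ with probability at most $\eta/q$.
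- Given $\sigma_v=b$, the adversary can prevent $v$ from being marked with $b$ with probability at most $\eta$.

Both hold at the leaves.

For the first statement, the number of children that can be marked with $b$ is binomial with mean at most $m'=(1+\eta)m<x$. Its Chernoff exponent at $x$ is at least
$$x\ln\frac x{m'}-x+m'\ge I(x-m)-\eta(x-m)\ge(1+7\delta)\ln q-\frac{\delta V}{(1-10\delta)^2}\ge(1+4\delta)\ln q .$$
This suffices because $q^{-4\delta}\le\eta$ for large $q$.

For the second statement, the number of children that stay marked with $b$ under every attack is binomial with mean at least
$$(1-\eta)(m+\mu-\mu/q)\ge m+(1-2\delta)\mu.$$
It falls below $x$ with probability at most $e^{-\delta^2V/2}$. If $\mu_1>m$, then $\eta\ge\delta/2$ and $V\to\infty$. Otherwise $V\ge\ln q$. In both cases $e^{-\delta^2V/2}\le\eta$ for large $q$.

The classifier outputs the mark of the root if it is unique, and an arbitrary label otherwise. By a union bound, its robust accuracy is at least $1-2\delta$. ∎

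## D Proof of Theorem 4

### D.1 Impossibility

If $d\theta<1$, the tree of copied descendants of the root dies out almost surely. When it does not reach depth $t$, the leaves are independent of $\sigma$. This proves the impossibility statement in part (b).

For part (a), put $\bar\mu=\max\{1,(1-\epsilon)\mu_c(\alpha)\}$ and let $d\theta\le\bar\mu$. Let $H_h$ follow (3) with parameters $(\alpha,\bar\mu)$, so that $H_h\to0$ in probability. We claim that, for each fixed $h$ and uniformly in $\theta$, there is a coupling under $\Pr_1$ with
$$\log_dL_h\le H_h+o_{\Pr}(1).$$
This holds at $h=0$ because $L_0=q$. In the notation of Appendix C.1,
$$L_{h+1}\le\min\Big\{q,\ B\prod_{u\text{ fresh}}W_u(1)\prod_{u\text{ copied}}\big(1+\theta L_u(1)\big)\Big\}.$$
Here $B=O(1)$. The product over fresh children has mean $1$, so it is bounded in probability. The number of copied children can be coupled to be at most a $\mathrm{Poisson}(\bar\mu)$ variable with probability $1-o(1)$. Finally, $\log_d(1+\theta L)\le(\log_dL-1)_++o(1)$ uniformly in $L$. The claim follows by induction.

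Take $\delta=1/2$ in Lemma 4(b), and fix $h$ with $\Pr[H_h>1/4]\le(6\bar\mu)^{-C}/2$. For large $q$ the hypothesis of that lemma holds, so reconstruction fails.

### D.2 The classifier and its false positives

Fix a constant $A\in(1,\alpha)$, to be chosen below, and put $D=q^{1/A}$. Then $D/d\to\infty$. Take $\rho=1/q$.

For each label $b$, give a leaf the score $A$ if it reports $b$, and $0$ otherwise. Give an internal vertex the score
$$H_v(b)=\min\Big\{A,\sum_{u\text{ child of }v}\big(H_u(b)-1\big)_+\Big\}.$$
The classifier outputs the label with root score $A$ if there is exactly one, and an arbitrary label otherwise. By monotonicity, the largest and smallest scores the adversary can produce, $H_v^+(b)$ and $H_v^-(b)$, satisfy the same recursion.

For $v$ at height $h$ and $a\ne b$, let
$$F_h=\mathbb E\big[D^{H_v^+(b)}-1\mid\sigma_v=a\big].$$
This does not depend on $a$ or $b$, and $F_0=\rho(q-1)\le1$. A child has label $b$ with probability at most $1/q$, and then we use $D^{(H-1)_+}\le q/D$. For the other children we use $D^{(H-1)_+}-1\le(D^H-1)/D$. Independence of the children gives
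$$1+F_{h+1}\le\Big(1+\frac{1+F_h}D\Big)^d .$$
Thus $F_h\le e^{2d/D}-1=o(1)$ for all $h\ge1$. By Markov's inequality, each wrong label can reach root score $A$ with probability at most $F_t/(q-1)$. The probability that any wrong label can do so is $o(1)$, uniformly in $t\ge1$.

It remains to show that $H^-_{\rm root}(\sigma)=A$ with probability bounded below, independently of $t$, $d$ and $q$. For this we keep only copied children, and give exposed leaves the score $0$. Both changes can only lower the score.

### D.3 The true label when $\alpha<\infty$

Choose constants $A<\alpha$, $\mu>\mu_c(A)$ and $\delta>0$ such that $(1-\delta)d\theta\ge\mu$ throughout the stated range. Let $\nu=\nu_{A,\mu}$. As a nonzero fixed point, $\nu$ gives positive mass to $(1,A]$. Since the Poisson law is unbounded, it follows that $\nu(\{A\})>0$.

We show by induction that the score of the true label stochastically dominates $(1-\delta)\nu+\delta\,\delta_0$. This holds at the leaves once $\rho\le\delta$. Given the statement at one height, the next score dominates the right side of (3), with $N\sim\mathrm{Bin}(d,\mu/d)$ and with the $H^{(i)}$ drawn from $\nu$. This binomial law is within $\mu^2/d$ of $\mathrm{Poisson}(\mu)$ in total variation, and $d\to\infty$. So for $0<z\le A$ and large $q$, the score is at least $z$ with probability at least
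$$\nu([z,A])-\delta\,\nu(\{A\})\ge(1-\delta)\,\nu([z,A]).$$
This completes the induction. The robust accuracy is at least $(1-\delta)\nu(\{A\})-o(1)>1/q$.

### D.4 The true label when $\alpha=\infty$

Assume without loss of generality that $\epsilon<1$. By thinning, we may take the number of copied children to be $\mathrm{Bin}(d,\mu/d)$ with $\mu=1+\epsilon$. The size $G_k$ of generation $k$ satisfies $\mathbb EG_k=\mu^k$ and $\mathbb EG_k^2\le\mu^{2k+1}/(\mu-1)$. By the Paley–Zygmund inequality,
$$\Pr[G_k\ge\mu^k/2]\ge2p\quad\text{for all }k,\qquad p=\frac{\mu-1}{8\mu}.$$
Choose $k\ge1$, depending only on $\epsilon$, such that $\Pr[\mathrm{Bin}(\lceil\mu^k/2\rceil,p)\ge2]\ge1/2$. Set $A=4k$, and call a vertex *strong* if its score for its own label is at least $3k$.

A vertex of height less than $k$ is strong if one of its copied descendants is an unexposed leaf. This has probability at least $2p(1-\rho)\ge p$.

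A vertex is also strong if it has two strong copied descendants $k$ levels below it. Each of them contributes at least $2k$ at their lowest common ancestor, which therefore has score $4k$, and fewer than $k$ units are lost above that ancestor. By the choice of $k$ and induction, a vertex of any height is strong with probability at least $p$.

Finally, a root with two strong copied children has score $A$, because $2(3k-1)\ge4k$. This event has probability $\Omega(p^2)$, uniformly in $d\ge2$. The robust accuracy is therefore $\Omega(p^2)-o(1)>1/q$. ∎
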